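\documentclass[oneside]{amsbook}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{section}{chapter}
\numberwithin{equation}{chapter}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Gd}{\mathcal{G}^d}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ci}{\perp\!\!\!\perp}
\begin{document}

\title{Near-Optimal Sample Complexity for Score-Based Learning of Bayesian Networks with Sparsity Boosts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brenner and Sontag proved that, for $n$ binary variables, their SparsityBoost score yields a network with no false edges and KL-divergence at most $\zeta$ from $\tilde O(m/\epsilon^2+n^2\hat m^2/\epsilon^2+n^2/\zeta^2)$ samples. Here $\epsilon$ is the edge strength, and $m,\hat m$ are inverse probabilities of conditioning events. For arbitrary finite alphabets, we replace the first two terms by $(m+\hat m+n)/\epsilon$. The term $n/\epsilon$ is necessary for their score, and it disappears when the boosts are given weight $n$. We replace the last term by $n^2/\zeta$ in general. We replace it by $n/\zeta$ when the tables are bounded away from zero and each vertex has boundedly many ancestors of large out-degree. On this class, which contains all such networks of bounded degree or bounded depth, the reweighted score needs $\tilde O(1/\epsilon+n/\zeta)$ samples, and no procedure does better by more than logarithmic factors. The rate $n/\zeta$ also holds on this class for BIC and for maximum likelihood, with no faithfulness assumption.
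\end{abstract}
\maketitle

\chapter{Introduction}

A Bayesian network describes many random variables through small tables of conditional probabilities. Let $X=(X_v)_{v\in V}$ consist of $n\ge2$ variables, each with between $2$ and $k$ values. A distribution $P$ \textbf{factorizes} according to a directed acyclic graph (DAG) $G$ if
\[
P(x)=\prod_{v\in V}P(x_v\mid x_{\mathrm{Pa}_G(v)}).
\]
The factors are the \textbf{tables} of the network $(G,P)$. Let $\Gd$ be the set of DAGs on $V$ with in-degrees at most $d$, where $d\ge1$.

A learner sees $N$ independent samples from an unknown network $(G,P)$ with $G\in\Gd$, and returns some $G'\in\Gd$. The answer can be wrong in two ways. It can have a \textbf{false edge}, which is an edge between vertices that are not adjacent in $G$. It can also fit $P$ badly. The misfit is the KL-divergence $H(P\|p_{G',P})$, where $p_{G',P}$ minimizes $H(P\|Q)$ over all $Q$ that factorize according to $G'$. We ask how many samples a score needs to exclude all false edges and every misfit above $\zeta$.

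\section{Objective function with weighted sparsity boost}

The score of Brenner and Sontag \cite{BS13,BS15} rewards a graph for omitting edges that independence tests speak against. Write $\tau(p)$ for the mutual information of a distribution $p$ of two variables. For each pair $A,B\in V$, fix a reference distribution $p^\eta$ on their values with $\tau(p^\eta)=\eta$. In \cite{BS15} it has uniform marginals, but our upper bounds allow any choice.

The \textbf{$\beta$-value} $\beta_N(\gamma)$ is the probability that $N$ samples from $p^\eta$ have empirical mutual information at most $\gamma$. The \textbf{sparsity boost} of the pair is
\[
\sigma_{AB}=\max_{S\subseteq V\setminus\{A,B\},\ |S|\le d}\ \min_s\ -\log\beta_N\big(\tau(\hat p(A,B\mid s))\big).
\]
Here $s$ runs over the observed values of $X_S$, and $\hat p(A,B\mid s)$ is the empirical conditional distribution. The score is
\[
\Sc(G')=LL(G')-\kappa|G'|\log N+w\sum_{\{A,B\}\text{ not adjacent in }G'}\sigma_{AB},
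\]
where $LL(G')$ is the maximized log-likelihood, $|G'|$ is the number of parameters, and $\kappa,w\ge0$. The weight $w$ is called $\psi_2$ in \cite{BS15}, whose theorems take $w=1$. With $w=0$, the choice $\kappa=\frac12$ gives BIC and $\kappa=0$ gives maximum likelihood.

\section{Description of main results}

The main theorem of \cite{BS15} (Theorems 5--7 there) assumes that the variables are binary and that $G$ is a perfect map for $P$. Up to logarithmic factors, its sample size is
\[
\frac m{\epsilon^2}+\frac{n^2\hat m^2}{\epsilon^2}+\frac{n^2}{\zeta^2}.
\]
We recall the parameters $\epsilon,m,\hat m$ in Section \ref{sec:notation}. Theorem \ref{thm:general} drops both assumptions and gives
\[
\frac{m+\hat m}\epsilon+\frac n{w\epsilon}+\frac{n^2}\zeta .
\]
This confirms the conjecture in \cite{BS15} that the theorem extends to multivalued variables.

Our principal result, Theorem \ref{thm:regular}, makes the last term linear in $n$. It applies to the following networks.

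\begin{definition}
A network is \textbf{$(\theta,b)$-regular} if every table entry is at least $\theta>0$, and every vertex has at most $b$ proper ancestors that have more than $b$ children.
\end{definition}

The graph condition holds for all graphs of bounded degree, including grids and expanders. It holds for all graphs in $\Gd$ of bounded depth, whatever their out-degrees. It is also preserved, with a larger $b$, when boundedly many vertices are given arbitrarily many children. For fixed $\theta,b$ and for $w=n$, the sample size becomes
\[
\frac1\epsilon+\frac n\zeta
\]
up to logarithmic factors. Theorem \ref{thm:minimax} shows that every procedure needs $\Omega(\epsilon^{-1}\log n+n/\zeta)$ samples on this class. Theorem \ref{thm:score} shows that the original weight $w=1$ cannot achieve this, because it needs order $n/\epsilon$ samples. We do not prove the rate $n/\zeta$ without regularity.

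\medskip
\noindent\textbf{Relation to results in the literature.}
For KL-divergence, the rate $\tilde O(n/\zeta)$ is known for trees \cite{BGPV}, for polytrees with a given skeleton \cite{CYBC}, and for learners that may output a mixture of networks \cite{BGJSV}. For a single network in $\Gd$ with unknown structure, the best published dependence on $n$ that we know is the $\tilde O(n^2/\zeta^2)$ bound going back to H\"offgen \cite{Hof}; see the discussion in \cite{BGJSV}. Theorem \ref{thm:regular} gives the optimal rate for a single network on the regular class. It needs no known skeleton or order, no bound on treewidth, and no decay of correlations. Section \ref{sec:literature} has further comparisons and credits.

\chapter{Finite Sample Complexity of the Weighted Score}

\section{Notation and Preliminaries}\label{sec:notation}

Logarithms are natural, and $N\ge2$. For a distribution $Q$, let $LL(Q)$ be the log-likelihood of the sample. Let $\hat p_{G'}$ be the network on $G'$ with empirical tables, where unobserved rows are uniform. Then
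\[
LL(G')=LL(\hat p_{G'}),\qquad LL(G)\ge LL(P),\qquad |G|\le nk^{d+1}.
\]

\subsection{Edge strength}
Let $0<\epsilon\le\log 2$ and $m,\hat m\ge1$. In the next two conditions, $S$ ranges over subsets of $V\setminus\{A,B\}$ of size at most $d$.
\begin{itemize}
\item[(E)] If $A,B$ are adjacent in $G$, then every $S$ has a value $s$ with $P(s)\ge1/m$ and $\tau(P(A,B\mid s))\ge\epsilon$.
\item[(W)] If $A,B$ are not adjacent in $G$, then some $S$ satisfies $A\ci B\mid S$ and $P(s)\ge1/\hat m$ for all its values $s$.
\end{itemize}
Both hold for the parameters $\epsilon,m,\hat m$ of Brenner and Sontag. In a $(\theta,b)$-regular network, every assignment to $j$ variables has probability at least $\theta^j$, by the chain rule in a topological order. So we may take $m=\hat m=\theta^{-d}$. Then (W) follows from the local Markov property, and (E) says only that the \textbf{edge strength} is at least $\epsilon$.

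Fix $\lambda\in(0,1)$. Unless stated otherwise, the score uses $\eta=\lambda\epsilon$. For an error probability $\delta\in(0,1)$, put
\[
\epsilon_0=\frac{\min\{\lambda,(1-\sqrt\lambda)^2\}\,\epsilon}{32\log(4ek/(\lambda\epsilon))},
\qquad
\Lambda=\log\frac{nN(1+w)}\delta .
\]
Thus $\epsilon_0\le1/32$, and $\epsilon_0$ has order $\epsilon/\log(1/\epsilon)$.

\subsection{Standard inequalities}
Let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ be the squared Hellinger distance. By \cite{BM},
\begin{equation}\label{eq:hell}
h^2(p,q)\le H(p\|q)\le\Big(2+\log\max_x\frac{p(x)}{q(x)}\Big)h^2(p,q).
\end{equation}
Let $\hat p$ be the empirical distribution of $j$ samples from a distribution $p$ on $a$ points, and let $q$ be a possible value of $\hat p$. The method of types \cite[Chapter 11]{CT} gives
\begin{equation}\label{eq:types}
\Pr\{H(\hat p\|p)\ge t\}\le(j+1)^ae^{-jt},\qquad
\Pr\{\hat p=q\}\ge(j+1)^{-a}e^{-jH(q\|p)}.
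\end{equation}
If $A\ci B\mid S$ under $Q$, then
\begin{equation}\label{eq:proj}
H(P\|Q)\ge\sum_sP(s)\,\tau(P(A,B\mid s)).
\end{equation}
Finally, Pinsker's inequality gives
\begin{equation}\label{eq:cov}
\tau(P(A,B))\ge\tfrac12\mathrm{Cov}(f(X_A),g(X_B))^2\quad\text{if }|f|,|g|\le1 .
\end{equation}

\section{Concentration of Mutual Information and Likelihood}

The square root of the mutual information is Lipschitz in Hellinger distance, up to a logarithm. This is why our bounds have $1/\epsilon$ in place of $1/\epsilon^2$. The proof is in Section \ref{sec:technical}.

\begin{lemma}\label{lem:mi}
Let $p,q$ be distributions of two variables with at most $k$ values each. If $\tau(p)\le a<a'\le\tau(q)$ and $a>0$, then
\[
h^2(p,q)\ge\frac{(\sqrt{a'}-\sqrt a)^2}{8\log(ek/a)} .
\]
\end{lemma}

For the likelihood we use a classical argument; compare \cite{BC}.

\begin{lemma}\label{lem:ll}
There is a constant $C=C(d,k)$ such that, with probability at least $1-\delta/4$, every $G'\in\Gd$ satisfies
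\[
LL(P)-LL(G')\ge Nh^2(P,\hat p_{G'})-Cn\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of all distributions that can occur as $\hat p_{G'}$ for a sample of size $N$. Each is determined by a graph and at most $nk^{d+1}$ counts. Hence $|\mathcal Q|\le n^{dn}(N+1)^{nk^{d+1}}$. For a fixed $Q$,
\[
\E\, e^{(LL(Q)-LL(P))/2}=\big(1-\tfrac12h^2(P,Q)\big)^N\le e^{-Nh^2(P,Q)/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all $Q\in\mathcal Q$ satisfy
\[
LL(Q)-LL(P)\le-Nh^2(P,Q)+2\log(4|\mathcal Q|/\delta).\qedhere
\]
\end{proof}

\section{Statement of Finite Sample Complexity}

Call $G'\in\Gd$ a \textbf{contender} if $\Sc(G')\ge\Sc(G)$. Every maximizer of the score over $\Gd$ is a contender.

\begin{theorem}\label{thm:general}
There is a constant $C=C(d,k,\kappa)$ with the following property. Let $P$ factorize according to $G\in\Gd$. If $w>0$, assume \textup{(E)}, \textup{(W)} and
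\begin{equation}\label{eq:N}
N\ge C(m+\hat m)\Lambda/\epsilon_0 .
\end{equation}
Then, with probability at least $1-\delta$, every contender $G'$ satisfies the following.
\begin{itemize}
\item[(a)] If $w>0$, then $G'$ has at most $Cn\Lambda/(w\epsilon_0N)$ false edges.
\item[(b)] $H(P\|p_{G',P})\le Cn^2\Lambda\log(nN)/N$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:regular}
There is a constant $C'=C'(d,k,\kappa,\theta,b)$ with the following property. In the setting of Theorem \ref{thm:general}, let $(G,P)$ be $(\theta,b)$-regular and let $N\ge C'n\Lambda$. Then, with probability at least $1-\delta$, every contender $G'$ satisfies \textup{(a)} and
\[
H(P\|p_{G',P})\le H(P\|\hat p_{G'})\le C'\,\frac{n\Lambda}N .
\]
\end{theorem}

Theorem \ref{thm:regular} bounds the error of the fitted network as well as the misfit of its graph. For $w=0$ it assumes nothing about edge strength. Solving for $N$ gives the asymptotic form of both theorems. In it, $\tilde O$ hides powers of the logarithms of $n,m,\hat m,w,1/\epsilon,1/\zeta$ and $\log(2/\delta)$.

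\begin{corollary}\label{cor:main}
Let $w\ge1$ and $\zeta\le1$. With probability at least $1-\delta$, the graph $G$ scores strictly higher than every $G'\in\Gd$ that has a false edge or misfit above $\zeta$, once $N$ exceeds a threshold of order
\[
\tilde O\Big(\Big(\frac{m+\hat m}\epsilon+\frac n{w\epsilon}+\frac{n^2}\zeta\Big)\log\frac2\delta\Big).
\]
For $(\theta,b)$-regular networks with $\theta,b$ fixed, the threshold is
\[
\tilde O\Big(\Big(\frac1\epsilon+\frac n{w\epsilon}+\frac n\zeta\Big)\log\frac2\delta\Big).
\]
\end{corollary}

By \eqref{eq:proj} and (E), a graph in $\Gd$ that omits a true edge has misfit at least $\epsilon/m$. So any $\zeta<\epsilon/m$ gives the exact skeleton.

The next two theorems are proved in Chapter \ref{chap:lower}. The first shows that the second threshold, with $w=n$, is optimal up to logarithmic factors.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $k\ge4$, $n\ge12$ and $\epsilon,\zeta\le c$. Suppose that, for every $(1/32,2)$-regular network with $G\in\Gd$ and edge strength at least $\epsilon$, a procedure returns with probability at least $2/3$ a DAG with no false edges and misfit at most $\zeta$. Then
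\[
N\ge c\Big(\frac{\log n}\epsilon+\frac n\zeta\Big).
\]
\end{theorem}

The second shows that the term $n/\epsilon$ cannot be removed for the score analyzed in \cite{BS15}.

\begin{theorem}\label{thm:score}
Let $d=3$, $k=4$, $w=1$ and $\kappa>0$. For binary pairs, let $p^\eta$ have uniform marginals. There is $C=C(\kappa,\lambda)$ such that, for all $n=5q+4\ge C$ and $\epsilon\le1/C$, some $(1/32,1)$-regular network has these properties. Its graph is a perfect map, its edge strength is exactly $\epsilon$, and whenever $4\mid N$ and
\[
Cn\log N\le N\le\frac{\kappa n\log N}\epsilon,
\]
every maximizer of $\Sc$ has a false edge with probability at least $0.9$.
\end{theorem}

\section{Proof in the Case of One Pair of Variables}

\begin{proposition}\label{prop:pair}
Fix $A,B\in V$ and $M\ge1$, and suppose that $N\epsilon_0\ge4Mk^2\log(N+1)$. Each of the following conclusions holds with probability at least $1-2(nk)^de^{-N\epsilon_0/(4M)}$.
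\begin{itemize}
\item[(a)] If the pair satisfies the requirement in \textup{(E)} with $m\le M$, and $\eta\le\lambda\epsilon$, then $\sigma_{AB}\le2e^{-N\epsilon_0/2}$.
\item[(b)] If the pair satisfies the requirement in \textup{(W)} with $\hat m\le M$, and $\eta=\lambda\epsilon$, then $\sigma_{AB}\ge N\epsilon_0/2$.
\end{itemize}
\end{proposition}

\begin{proof}
Call an empirical distribution $\hat p$ of a pair with law $p$ \emph{accurate} if $H(\hat p\|p)<\epsilon_0$. In that case $h^2(\hat p,p)<\epsilon_0$ too. By \eqref{eq:types}, $N$ samples from $p^\eta$ are inaccurate with probability at most $e^{-N\epsilon_0/2}\le\frac12$.

Suppose that $P(s)\ge1/M$. By the Chernoff bound, $s$ occurs at least $N/(2M)$ times, except with probability $e^{-N/(8M)}$. Condition on the number of occurrences and apply \eqref{eq:types}. This shows that $s$ is observed and $\hat p(A,B\mid s)$ is accurate, except with probability $2e^{-N\epsilon_0/(4M)}$.

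(a) Define $\gamma$ by $\sqrt\gamma=\frac12(1+\sqrt\lambda)\sqrt\epsilon$. By Lemma \ref{lem:mi} with $(a,a')=(\lambda\epsilon,\gamma)$, an accurate sample from $p^\eta$ has mutual information below $\gamma$. Hence $\beta_N(\gamma)\ge1-e^{-N\epsilon_0/2}$.

For each of the at most $n^d$ sets $S$, take the value $s$ supplied by (E). If $\hat p(A,B\mid s)$ is accurate, its mutual information exceeds $\gamma$, by Lemma \ref{lem:mi} with $(a,a')=(\gamma,\epsilon)$. The function $\beta_N$ is nondecreasing. So when all these distributions are accurate,
\[
\sigma_{AB}\le-\log(1-e^{-N\epsilon_0/2})\le2e^{-N\epsilon_0/2}.
\]

(b) Lemma \ref{lem:mi} with $(a,a')=(\eta/4,\eta)$ gives $\beta_N(\eta/4)\le e^{-N\epsilon_0/2}$. Take the set $S$ supplied by (W), which has at most $k^d$ values. Each $P(A,B\mid s)$ is a product distribution. By \eqref{eq:proj}, an accurate $\hat p(A,B\mid s)$ therefore has mutual information below $\epsilon_0\le\eta/4$. When this holds for all $s$, we get $\sigma_{AB}\ge-\log\beta_N(\eta/4)\ge N\epsilon_0/2$.
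\end{proof}

\section{Proof in the Case of $n$ Variables}

\begin{proof}[Proof of Theorem \ref{thm:general}]
If $w>0$, apply Proposition \ref{prop:pair} to all pairs with $M=m+\hat m$. For a large enough constant in \eqref{eq:N}, the following holds with probability at least $1-\delta/4$. Every non-edge of $G$ has boost at least $N\epsilon_0/2$, and the boosts of the edges of $G$ sum to at most $1/w$. Assume this event and the event of Lemma \ref{lem:ll}.

Let $G'$ be a contender with $j$ false edges. Pairs that are non-adjacent in both graphs contribute equally to both scores. So $\Sc(G')\ge\Sc(G)$ and $LL(G)\ge LL(P)$ give
\begin{equation}\label{eq:basic}
LL(P)-LL(G')+\tfrac12wjN\epsilon_0\le\kappa nk^{d+1}\log N+1 .
\end{equation}
This also holds when $w=0$. Combining it with Lemma \ref{lem:ll}, we obtain
\begin{equation}\label{eq:both}
Nh^2(P,\hat p_{G'})+\tfrac12wjN\epsilon_0\le C_1n\Lambda
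\end{equation}
with $C_1=C_1(d,k,\kappa)$. This proves (a).

For (b), mix every row of $\hat p_{G'}$ with the uniform distribution, giving the latter weight $1/(nN)$. The resulting network $Q$ factorizes according to $G'$. It satisfies $Q\ge(1-1/N)\hat p_{G'}$, so $h^2(\hat p_{G'},Q)\le2/N$. It also satisfies $Q\ge(knN)^{-n}$. By \eqref{eq:hell} and the triangle inequality for $h$,
\[
H(P\|p_{G',P})\le H(P\|Q)\le\big(2+n\log(knN)\big)\frac{2C_1n\Lambda+4}N .\qedhere
\]
\end{proof}

\section{Refinements using Anti-Concentration}

The last step lost a factor $n$, because a log-likelihood ratio can have order $n$ on a rare event. For regular networks we avoid this loss. We write the ratio as a sparse polynomial in auxiliary variables, and show that a small Hellinger distance forces its coefficients to be small in $\ell_1$ norm. Its mean is then close to its sample mean, which \eqref{eq:basic} controls.

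\subsection{Removing vertices of large out-degree}
The \textbf{moral graph} of a DAG joins each vertex to its parents, its children, and the other parents of its children.

\begin{lemma}\label{lem:lift}
Let $(G,P)$ be $(\theta,b)$-regular with $G\in\Gd$. There is a Bayesian network $U=(U_i)_{i\in I}$ with the following properties.
\begin{itemize}
\item[(a)] It has at most $nk^b$ variables, each with at most $k$ values.
\item[(b)] Its table entries are at least $\theta$, and its moral graph has degrees at most $\Delta=d(1+bk^b)$.
\item[(c)] Some function $X$ of $U$ has law $P$, and each $X_v$ depends on at most $(b+1)k^b$ coordinates of $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a vertex with more than $b$ children a \emph{hub}. Let $D(v)$ be the set of hubs that are proper ancestors of $v$. Then $|D(v)|\le b$, and $D(u)\subseteq D(v)$ whenever $u$ is an ancestor of $v$.

Introduce a variable $U_{v,z}$ for each vertex $v$ and each value $z$ of $X_{D(v)}$. Its parents are the variables $U_{u,z|_{D(u)}}$, where $u$ runs over the parents of $v$ that are not hubs. Its table is that of $X_v$, with the values of the hub parents read from $z$. Each variable then has at most $d$ parents and at most $bk^b$ children. This gives (a) and (b).

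Define $X_v=U_{v,X_{D(v)}}$ recursively, in a topological order. Then $X_v$ depends only on the variables $U_{u,z}$ with $u\in D(v)\cup\{v\}$. The event $X=x$ says that $U_{v,x_{D(v)}}=x_v$ for every $v$. This set of $n$ coordinates contains the parents of each of its members. So the probability of the event is the product of the corresponding table entries, which is $P(x)$.
\end{proof}

\subsection{Sparse polynomials are rarely small}
In this subsection, $U=(U_i)_{i\in I}$ is any network with alphabets of size at most $k$, table entries at least $\theta$, and moral degrees at most $\Delta$. Its coordinates may be strongly correlated at all distances. Even so, a random part of $U$ is exactly uniform given the rest.

\begin{lemma}\label{lem:free}
On an extension of the probability space there is a random set $J\subseteq I$ with two properties. Given $J$ and $U_{I\setminus J}$, the vector $U_J$ is uniform. For every $F\subseteq I$,
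\[
\Pr\{F\subseteq J\}\ge(\theta/2)^{(\Delta+1)|F|}.
\]
\end{lemma}

The proof is in Section \ref{sec:technical}. For each $i$, choose a basis $\phi_{i,0}=1,\phi_{i,1},\dots$ of the functions of $U_i$ that is orthonormal for the uniform distribution. These functions are bounded by $\sqrt k$. For a multi-index $\nu$, let $\phi_\nu=\prod_i\phi_{i,\nu_i}$, and let $|\nu|$ be the size of the support of $\nu$. Every function of $U$ has a unique expansion $f=\sum_\nu f_\nu\phi_\nu$. Put
\[
\|f\|_*=\sum_{\nu\ne0}|f_\nu| .
\]

\begin{proposition}\label{prop:ball}
For every $r\ge1$ there is $c_0=c_0(k,\theta,\Delta,r)>0$ with the following property. If $f$ is a sum of $t$ functions, each depending on at most $r$ coordinates, then
\[
\Pr\big\{|f(U)|\ge c_0\|f\|_*/\sqrt t\,\big\}\ge c_0 .
\]
\end{proposition}

A coordinate may appear in any number of the $t$ summands. We need this because the competing graphs have arbitrary out-degrees.

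\begin{proof}
We may assume that $\|f\|_*>0$. The function $f$ has at most $tk^r$ nonzero coefficients, all with $|\nu|\le r$. Put
\[
a_j=\sum_{|\nu|=j}|f_\nu|,\qquad \rho=(\theta/2)^{(\Delta+1)r},\qquad R=8k^{r/2}/\rho .
\]
Choose $j\in\{1,\dots,r\}$ to maximize $R^ja_j$. Then $a_l\le R^{j-l}a_j$ for $1\le l\le r$. Summing geometric series gives
\begin{equation}\label{eq:level}
\|f\|_*\le R^ra_j,\qquad k^{r/2}\sum_{l>j}a_l\le\frac{2k^{r/2}a_j}R=\frac{\rho a_j}4 .
\end{equation}

Take $J$ from Lemma \ref{lem:free}. Let $Z$ be the sum of $|f_\nu|$ over the $\nu$ that have $|\nu|=j$ and are supported in $J$. We have $0\le Z\le a_j$ and $\E Z\ge\rho a_j$. Hence
\begin{equation}\label{eq:Z}
\Pr\{Z\ge\rho a_j/2\}\ge\rho/2 .
\end{equation}

Fix $J$ and $U_{I\setminus J}$ in this event, and let $g$ be $f$ viewed as a function of $U_J$. A coefficient $f_\nu$ contributes to exactly one coefficient of $g$, namely that of $\nu|_J$. Its multiplier is $1$ if $\nu$ is supported in $J$, and is at most $k^{r/2}$ in absolute value otherwise. In the second case $\nu|_J$ has strictly smaller support than $\nu$. So \eqref{eq:level} gives
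\[
\sum_{|\nu|=j}|g_\nu|\ge Z-k^{r/2}\sum_{l>j}a_l\ge\frac{\rho a_j}4\ge\frac{\rho\|f\|_*}{4R^r}.
\]
The function $g$ also has at most $tk^r$ nonzero coefficients. By Parseval's identity and the Cauchy--Schwarz inequality, its norm under the uniform distribution satisfies
\[
\|g\|_2\ge\frac{\rho\|f\|_*}{4R^r\sqrt{tk^r}} .
\]

Hypercontractivity \cite[Theorem 10.21]{OD} says that a function of degree at most $r$, on a product of finite probability spaces with atoms of mass at least $1/k$, satisfies $\|g\|_4^4\le(9k)^r\|g\|_2^4$. The Paley--Zygmund inequality then gives $|g|\ge\frac12\|g\|_2$ with probability at least $\frac9{16}(9k)^{-r}$. Since $U_J$ is conditionally uniform, this and \eqref{eq:Z} prove the proposition.
\end{proof}

\subsection{From Hellinger distance to KL-divergence}

\begin{proof}[Completion of Proof of Theorem \ref{thm:regular}]
Constants here depend only on $d,k,\kappa,\theta,b$. By Lemma \ref{lem:lift}, we may suppose that the sample is computed from $N$ independent copies of $U$. Write $\hat\E$ for the average over these copies, and put $r=(d+1)(b+1)k^b$.

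We use the two events from the proof of Theorem \ref{thm:general} and two more. Each has probability at least $1-\delta/4$. First, every assignment to at most $d+1$ of the variables $X_v$ is observed. There are at most $(nk)^{d+1}$ such assignments, each of probability at least $\theta^{d+1}$, so this follows from $N\ge C'n\Lambda$ for large $C'$. Second,
\begin{equation}\label{eq:atoms}
\max_{|\nu|\le r}|\E\phi_\nu-\hat\E\phi_\nu|\le C_2\sqrt{\Lambda/N}.
\end{equation}
This is Hoeffding's inequality with a union bound over at most $(nk^{b+1})^r$ functions, each bounded by $k^{r/2}$.

Let $G'$ be a contender. By the first event, $\hat p_{G'}$ is strictly positive. So
\[
f(U)=\log P(X)-\log\hat p_{G'}(X)
\]
is finite. It is a sum of $2n$ functions, each depending on at most $r$ coordinates of $U$. Proposition \ref{prop:ball} holds for every such function, so it applies to $f$ although $f$ depends on the sample.

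For all real $y$ we have $(1-e^{-y/2})^2\ge\frac17\min\{1,y^2\}$. Therefore
\[
h^2(P,\hat p_{G'})=\E(1-e^{-f/2})^2\ge\frac{c_0}7\min\Big\{1,\frac{c_0^2\|f\|_*^2}{2n}\Big\}.
\]
By \eqref{eq:both}, the left side is at most $C_1n\Lambda/N$. This is less than $c_0/7$ when $C'$ is large. So the minimum is attained by its second term, and
\[
\|f\|_*\le C_3\,n\sqrt{\Lambda/N}.
\]
Next, $N\hat\E f=LL(P)-LL(G')$, so \eqref{eq:basic} gives $\hat\E f\le C_4n\Lambda/N$. The constant coefficient of $f$ cancels in $\E f-\hat\E f$. Using \eqref{eq:atoms}, we conclude that
\[
H(P\|\hat p_{G'})=\E f\le\hat\E f+C_2\|f\|_*\sqrt{\Lambda/N}\le(C_4+C_2C_3)\frac{n\Lambda}N .\qedhere
\]
\end{proof}

\section{Proofs of Technical Lemmas}\label{sec:technical}

\begin{proof}[Proof of Lemma \ref{lem:mi}]
Join the unit vectors $\sqrt p$ and $\sqrt q$ by the shorter great-circle arc $u_t$, $0\le t\le T$, traversed at unit speed. Then $T\le\pi/2$ and $h(p,q)=2\sin(T/2)$, so $T^2\le\frac{\pi^2}8h^2(p,q)$.

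Put $p_t=u_t^2$ and $F(t)=\tau(p_t)$. The support of $p_t$ is constant for $0<t<T$. So $F$ is continuous on $[0,T]$ and differentiable inside. On the support, let
\[
\ell(x,y)=\log\frac{p_t(x,y)}{p_t(x)p_t(y)} .
\]
The derivatives of the entries of $p_t$ sum to zero, so $F'=2\sum u_tu_t'\ell$. Hence $|F'|\le2\sqrt{\E\ell^2}$, with the expectation taken under $p_t$.

We bound $\E\ell^2$ at times when $F\ge a$. Let $\psi(y)=y-1+e^{-y}\ge0$. Since $\E e^{-\ell}\le1$, we have $\E\psi(\ell)\le F$. Since $p_t(x,y)\le p_t(y)$, we have $\E e^\ell\le k$.

Put $\Gamma=2\log(ek/a)\ge2$. For $y\le0$ we have $\psi(y)\ge y^2/2$, and for $y\ge0$ we have $\psi(y)\ge y^2/(2+y)$. So $y^2\le(2+\Gamma)\psi(y)$ for $y\le\Gamma$. For $y>\Gamma$ we have $y^2\le\Gamma^2e^{-\Gamma}e^y$. Using $\Gamma e^{-\Gamma/2}\le1$, we get
\[
\E\ell^2\le(2+\Gamma)F+k\Gamma^2e^{-\Gamma}\le(2+\Gamma)F+\Gamma a\le3\Gamma F .
\]
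Thus $|(\sqrt F)'|\le\sqrt{3\Gamma}$ whenever $F\ge a$. Integrating from the last time at which $F=a$ gives
\[
(\sqrt{a'}-\sqrt a)^2\le3\Gamma T^2\le4\Gamma h^2(p,q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Put $\mu=\theta^{\Delta+1}$. Given all other coordinates, the probability of a value of $U_i$ is proportional to the product of the table entries of $i$ and its children. These products are at least $\mu$, and their sum over the values of $U_i$ is at most $1$. So each value has conditional probability at least $\mu$. By averaging, the same holds given any subset of the other coordinates.

Let $I_0$ be a uniformly random subset of $I$, independent of $U$. Condition on $I_0$ and $U_{I\setminus I_0}$. Let $K$ range over the connected components of $I_0$ in the moral graph. No table involves two components, so the vectors $U_K$ are conditionally independent.

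By the chain rule, each value of $U_K$ has conditional probability at least $\mu^{|K|}$. So the law of $U_K$ is a mixture of the uniform distribution, with weight $\mu^{|K|}$, and another distribution. Realize these mixtures with independent coins, and let $J$ be the union of the components for which the uniform distribution is chosen.

Given $I_0$, the coins and $U_{I\setminus J}$, the vector $U_J$ is uniform. It is therefore uniform given only $J$ and $U_{I\setminus J}$. With probability at least $2^{-(\Delta+1)|F|}$, the set $I_0$ contains $F$ and no neighbor of $F$ outside $F$. In that case $F$ is a union of components, and all of them are chosen with probability $\mu^{|F|}$.
\end{proof}

\chapter{Lower Bounds}\label{chap:lower}

\section{Lower Bound for Every Procedure}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We prove the two terms separately. Each construction has $q=\lfloor n/3\rfloor\ge4$ independent blocks of three variables, and any remaining variables are isolated fair signs. Each block has one of two laws, $P^+$ or $P^-$. Conditioning on other blocks has no effect, so edge strength can be checked inside a block. Call an output \emph{successful} if it has no false edges and misfit at most $\zeta$.

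\emph{The term $n/\zeta$.} A block consists of signs $A,C$ and a four-valued variable $B=(B_1,B_2)$ with sign coordinates. Put $\alpha^2=320\zeta/q$, so that $\alpha\le1/8$ when $\zeta$ is small. With $g=(1+ab_1/2)(1+cb_2/2)$, let
\[
P^+=\tfrac1{16}(g+\alpha acb_1b_2),\qquad P^-=\tfrac1{16}\,g\,(1+\alpha b_1b_2).
\]
The law $P^+$ factorizes according to $A\to B\leftarrow C$, and $P^-$ according to $A\leftarrow B\to C$. All table entries are at least $1/32$. Under either law, the covariance of $A$ and $B_1$ is at least $\frac12(1-\alpha^2/4)$, both unconditionally and given $C$. The edge $BC$ is symmetric. By \eqref{eq:cov}, the edge strength is at least $1/10$.

Given an output, guess $+$ for a block if the output contains $A\to B\leftarrow C$ there, and guess $-$ otherwise. Suppose that the output has no false edges. A wrong guess $+$ imposes $A\ci C$, whereas $\mathrm{Cov}(A,C)=\alpha/4$ under $P^-$. A wrong guess $-$ imposes $A\ci C\mid B$, whereas $|\mathrm{Cov}(A,C\mid B)|=\alpha$ under $P^+$.

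The misfit is a sum over blocks. By \eqref{eq:proj} and \eqref{eq:cov}, each wrong guess contributes at least $\alpha^2/32=10\zeta/q$. So a successful output has at most $q/10$ wrong guesses. The expected fraction of wrong guesses is therefore at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

Both laws give each of the $16$ points mass at least $1/128$, and they differ by at most $\alpha/4$ at each point. Bounding KL-divergence by $\chi^2$-divergence gives $H(P^+\|P^-)\le128\alpha^2$. By Pinsker's inequality, changing one block moves the law of the sample by at most $8\alpha\sqrt N$ in total variation.

Choose the laws of the blocks independently and uniformly. Each guess is then wrong with probability at least $\frac12(1-8\alpha\sqrt N)$. Hence $8\alpha\sqrt N\ge\frac15$, which gives $N=\Omega(n/\zeta)$.

\emph{The term $\epsilon^{-1}\log n$.} A block now consists of three signs $X,Y,Z$. Put $\alpha=\sqrt{2\epsilon}\le1/8$, and let
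\[
P^+=\tfrac18\big(1+\tfrac12xyz+\alpha z(x+y)\big),\qquad
P^-=\tfrac18\big(1+\tfrac12xyz+\alpha y(x+z)\big).
\]
Their graphs are $X\to Z\leftarrow Y$ and $X\to Y\leftarrow Z$, and their table entries are at least $1/8$. The ends of an edge have covariance $\alpha$. Their covariance is $\frac12+\alpha$ given that the third variable equals $1$. So the edge strength is at least $\epsilon$.

Suppose that an output has no false edges but omits a true one. Then some variable of a block is isolated in it. That variable has covariance $\frac12$ with the product of the other two, so the misfit is at least $\frac18>\zeta$. A successful output therefore has the true skeleton, and so it identifies the law of every block.

Give one uniformly chosen block the law $P^-$, and give the others $P^+$. The two laws have masses at least $1/32$ and differ by at most $\alpha/4$ at each point. So $H(P^-\|P^+)\le16\alpha^2=32\epsilon$. Comparison with the product in which all blocks have law $P^+$ shows that the mutual information between the chosen block and the sample is at most $32\epsilon N$. Fano's inequality gives
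\[
\tfrac23\log q\le32\epsilon N+\log2 .
\]
Since $q\ge4$, we get $N\ge(\log q)/(192\epsilon)$.
\end{proof}

\section{Lower Bound for the Unweighted Score}

We construct a network in which one false edge allows a long chain to be reversed. The reversal saves order $n$ parameters and forfeits only one boost.

\begin{proof}[Proof of Theorem \ref{thm:score}]
\emph{The network.} Let $Y_i,Y_i'$ for $0\le i\le q$, and $D_i$ for $1\le i\le q$, be independent fair signs. Using fresh randomness for each, draw further signs with these conditional means:
\begin{itemize}
\item $\xi_1$ has mean $(Y_0+Y_0')/4$;
\item $\xi_{j+1}$ has mean $\xi_j/2$, for $1\le j<3q$;
\item $Z_i$ has mean $(Y_i+Y_i')/4$, for $1\le i\le q$.
\end{itemize}
The \emph{main component} has as vertices the $Y_i$, the $Y_i'$, and
\[
R_i=(\xi_{3i-2},D_i),\qquad T_i=(\xi_{3i-1},Z_i),\qquad W_i=\xi_{3i}.
\]
Its graph $G_0$ consists of the chain $R_1\to T_1\to W_1\to R_2\to\dots\to W_q$, the edges $Y_0,Y_0'\to R_1$, and the edges $Y_i,Y_i'\to T_i$ for $i\ge1$. Its skeleton is a tree, and its table entries are at least $1/16$.

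Add a separate edge between two fair signs with mutual information $\epsilon$. This makes $5q+4$ vertices. We only compare graphs that agree on this pair and do not join it to the main component. Its terms in the score then cancel, and we omit it from the notation.

\emph{The edges of $G_0$ are strong.} Take an edge of $G_0$ and condition on at most three other vertices. The pair of signs that carries the edge is $(\xi_j,\xi_{j+1})$, $(Y_i,Z_i)$ or $(Y_0,\xi_1)$, or a primed version. Its conditional odds ratio is $9$, $3$ or $25/9$, and its four cells have probability at least $16^{-5}$. By compactness and data processing, all edges of $G_0$ have strength at least an absolute constant $\epsilon_*\in(0,\log2]$.

Take $\epsilon<\epsilon_*$, and apply Proposition \ref{prop:pair}(a) with $\epsilon_*$ in place of $\epsilon$ and $M=16^3$. When $N\ge Cn\log N$, the boosts of the edges of $G_0$ sum to at most $1$ with probability at least $0.99$.

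\emph{$G_0$ is the best graph without false edges.} Let $G'\ne G_0$ have no false edges. We claim that $G'$ imposes an independence that fails under $P$ and involves at most three vertices.
\begin{itemize}
\item If $G'$ omits an edge, it makes the ends of that edge independent.
\item If $G'$ keeps all edges but some pair $Y_i,Y_i'$ does not form a collider, it makes them independent given their common neighbor.
\item Otherwise some chain edge is reversed. The first such edge creates a collider on the path $Y_0,R_1,T_1,\dots,W_q$, and $G'$ makes its two neighbors on that path independent.
\end{itemize}
Each of these statements is false under $P$. The marginal laws involved come from a finite list that does not depend on $q$, and each independence defines a closed set of laws. Hellinger distance does not increase under marginalization. So $h^2(P,\hat p_{G'})\ge c_*$ for an absolute constant $c_*>0$.

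Apply Lemma \ref{lem:ll} to the main component, with failure probability $0.01$. On the two events so far, every such $G'$ satisfies
\[
\Sc(G')-\Sc(G_0)\le-c_*N+O(n\log N)+\kappa|G_0|\log N+1 .
\]
This is negative when $C$ is large.

\emph{One false edge does better.} Obtain $G_1$ from $G_0$ by reversing the chain, reversing the two edges from $Y_0,Y_0'$ to $R_1$, and adding the false edge $Y_0\to Y_0'$. The sequence $(Y_0,Y_0'),\xi_1,\dots,\xi_{3q}$ is a Markov chain, so it also factorizes backwards. Hence $P$ factorizes according to $G_1\in\mathcal G^3$.

Away from the ends of the chain, $R_i,T_i,W_i$ have $6,48,4$ parameters in $G_0$ and $12,24,4$ in $G_1$. Including the ends and the remaining vertices,
\[
|G_0|=60q+8,\qquad|G_1|=42q+9 .
\]
So $|G_0|\le12n$, and $|G_0|-|G_1|\ge3n$ for $q\ge5$.

We have $LL(G_1)\ge LL(P)$. The nonnegative quantity $LL(G_0)-LL(P)$ is a sum, over table rows, of the row count times the KL-divergence of the empirical row from the true one. Bounding each divergence by $\chi^2$ shows that its expectation is at most $|G_0|$. So it is at most $600n$ with probability at least $0.98$.

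Write $p^\eta(x,y)=(1+\varrho xy)/4$. By \eqref{eq:cov}, $\varrho^2\le2\eta\le2\epsilon$. For small $\epsilon$, the uniform distribution $u$ therefore has $H(u\|p^\eta)=-\frac12\log(1-\varrho^2)\le2\epsilon$. Since $4\mid N$, it is a possible empirical distribution, and \eqref{eq:types} gives
\[
\sigma_{Y_0Y_0'}\le-\log\beta_N(0)\le2N\epsilon+4\log(N+1).
\]
Using $N\epsilon\le\kappa n\log N$, we obtain
\[
\Sc(G_1)-\Sc(G_0)\ge\kappa n\log N-600n-4\log(N+1).
\]
This is positive for large $n$, because $N\ge n$. So with probability at least $0.96$, no graph without false edges is a maximizer.

\emph{A perfect map.} For a fixed DAG and fixed finite alphabets, almost every choice of tables makes the DAG a perfect map \cite{Meek}. Perturb the tables of the main component to such a choice. Only finitely many $N$ lie in the stated range. So a small enough perturbation keeps the probability above $0.9$ for all of them. It also keeps the table entries above $1/32$ and the strengths of the edges of $G_0$ above $\epsilon$.
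\end{proof}

\chapter{Discussion}

\section{Relation to previous literature}\label{sec:literature}

The score and the parameters $\epsilon,m,\hat m$ are due to Brenner and Sontag \cite{BS13,BS15}. So is the plan of bounding the boosts of edges and non-edges separately. They follow \cite{Hof} in estimating each entropy to a fixed additive accuracy, which leads to quadratic rates.

Ghoshal and Honorio \cite{GH} pointed out the gap between that quadratic bound and their logarithmic lower bound. For false edges, Theorems \ref{thm:general} and \ref{thm:score} account for the gap. One factor of $n$ comes from the analysis and the other from the choice $w=1$.

A logarithmic sample size for the skeleton alone is not new. It follows by thresholding the $\tilde O(1/\epsilon)$ conditional mutual information test of \cite{BGPV}, and optimal rates for polyforests are in \cite{GWA}. Lemma \ref{lem:mi} is a variant of the estimate behind that test, and it allows every ratio $\lambda<1$. Knowing the skeleton does not remove the need for $n/\zeta$ samples, since all networks in the first construction for Theorem \ref{thm:minimax} share one skeleton.

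For the distribution, a nearly linear sample size is known in total variation distance \cite{CDKS}, which does not bound KL-divergence. Positivity assumptions already appear in \cite{FY}, where the bound is exponential in $n$. They also appear in \cite{AKN}, where the bound is polynomial and the learned structure is a factor graph. Van de Geer and B\"uhlmann \cite{GB} analyze penalized likelihood for Gaussian networks.

The proof of Theorem \ref{thm:regular} borrows several ideas.
\begin{itemize}
\item Pairing an $\ell_1$ bound on coefficients with a uniform bound on sample moments is standard in sparse estimation.
\item The use of small-ball estimates in learning follows Mendelson \cite{Men}.
\item Klivans and Meka \cite{KM} prove anti-concentration under Markov random fields in terms of a single maximal monomial. Proposition \ref{prop:ball} controls the whole $\ell_1$ norm with a loss of only $\sqrt t$, which is what the rate $n/\zeta$ requires.
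\item The variables of Lemma \ref{lem:lift} are potential outcomes, in the spirit of \cite{BP}.
\end{itemize}

\section{Directions for future research}

The main question left open is whether the rate $\tilde O(n/\zeta)$ holds for every network in $\Gd$. Our proof uses both parts of regularity in Lemma \ref{lem:free}. The resulting constant is polynomial in $1/\theta$ but grows very quickly with $b$.

Our results concern sample size only, and we make no claim about the cost of maximizing the score. It would be useful to know how the weight $w=n$ affects the linear programming relaxations used in \cite{BS13}.

\begin{thebibliography}{99}
\bibitem{AKN} P. Abbeel, D. Koller and A. Y. Ng, Learning factor graphs in polynomial time and sample complexity, \emph{J. Mach. Learn. Res.} 7 (2006).
\bibitem{BP} A. Balke and J. Pearl, Probabilistic evaluation of counterfactual queries, \emph{AAAI}, 1994.
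\bibitem{BC} A. R. Barron and T. M. Cover, Minimum complexity density estimation, \emph{IEEE Trans. Inform. Theory} 37 (1991).
\bibitem{BGJSV} A. Bhattacharyya, S. Gayen, P. George John, S. Sen and N. V. Vinodchandran, Distribution learning meets graph structure sampling, arXiv:2405.07914.
\bibitem{BGPV} A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran, Near-optimal learning of tree-structured distributions by Chow--Liu, arXiv:2011.04144.
\bibitem{BM} L. Birg\'e and P. Massart, Minimum contrast estimators on sieves: exponential bounds and rates of convergence, \emph{Bernoulli} 4 (1998).
\bibitem{BS13} E. Brenner and D. Sontag, SparsityBoost: a new scoring function for learning Bayesian network structure, \emph{UAI}, 2013; arXiv:1309.6820.
\bibitem{BS15} E. Brenner and D. Sontag, Incorporating Type II error probabilities from independence tests into score-based learning of Bayesian network structure, arXiv:1505.02870.
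\bibitem{CDKS} C. Canonne, I. Diakonikolas, D. Kane and A. Stewart, Testing Bayesian networks, arXiv:1612.03156.
\bibitem{CYBC} D. Choo, J. Q. Yang, A. Bhattacharyya and C. Canonne, Learning bounded-degree polytrees with known skeleton, \emph{ALT}, 2024; arXiv:2310.06333.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.
\bibitem{FY} N. Friedman and Z. Yakhini, On the sample complexity of learning Bayesian networks, \emph{UAI}, 1996.
\bibitem{GWA} M. Gao, Y. Wang and B. Aragam, Optimal structure learning and conditional independence testing, arXiv:2507.05689.
\bibitem{GB} S. van de Geer and P. B\"uhlmann, $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs, \emph{Ann. Statist.} 41 (2013).
\bibitem{GH} A. Ghoshal and J. Honorio, Information-theoretic limits of Bayesian network structure learning, \emph{AISTATS}, 2017; arXiv:1601.07460.
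\bibitem{Hof} K.-U. H\"offgen, Learning and robust learning of product distributions, \emph{COLT}, 1993.
\bibitem{KM} A. Klivans and R. Meka, Learning graphical models using multiplicative weights, \emph{FOCS}, 2017.
\bibitem{Meek} C. Meek, Strong completeness and faithfulness in Bayesian networks, \emph{UAI}, 1995.
\bibitem{Men} S. Mendelson, Learning without concentration, \emph{J. ACM} 62 (2015).
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\end{thebibliography}

\end{document}
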